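# Higher order accuracy of iterated bootstrap tests for the error distribution in high-dimensional linear and nonparametric regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parametric bootstrap for the Kolmogorov–Smirnov test of a parametric error distribution, computed from least squares residuals. The linear model has $p$ parameters, including an intercept, and its design is arbitrary as long as the largest leverage is at most $n^{-\kappa}$ for some $\kappa>0$. The error family is smooth with light tails, and its parameter is estimated from a smooth, centred estimating equation. We prove that the $k$-fold iterated bootstrap test has level error $O(n^{\epsilon}(p/n)^{k/2})$ for every $\epsilon>0$, and $O(n^{\epsilon}(p/n)^{k})$ if the efficient score is used. This includes the range $p\gg\sqrt n$, where the statistic diverges under the null hypothesis. In nonparametric regression with $d$ covariates and Hölder smoothness $s>d/2$, a suitable piecewise polynomial fit and the efficient score give the level error $O(n^{-k(2s-d)/(2kd+2s)+\epsilon})$. The proofs use no Edgeworth expansion. They show by integration by parts that the finite sample law of the statistic is smooth, up to errors smaller than any power of $n$.

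AMS Classification: 62G10, 62F40, 62J05, 62G08

Keywords and Phrases: goodness-of-fit, residual process, iterated bootstrap, asymptotic refinement, many regressors, nonparametric regression

## 1 Introduction

Consider the regression model

$$Y=m(x)+\varepsilon \tag{1.1}$$

with independent centred errors having a common distribution function $F$. Given a family $\mathcal F=\{F_\theta\mid\theta\in\Theta\}$, where $\Theta\subset\mathbb R^l$ is open, the problem is to test

$$H_0:F\in\mathcal F\quad\text{vs}\quad H_1:F\notin\mathcal F. \tag{1.2}$$

The classical statistic is $\sqrt n\sup_y|\widehat F_n(y)-F_{\widehat\theta}(y)|$, where $\widehat F_n$ is the empirical distribution function of the residuals. Its limit law depends on the family, the estimator and, in general, the unknown parameter [see Durbin (1973)]. Neumeyer, Dette and Nagel (2004) proved that the parametric bootstrap yields asymptotically correct critical values, both in linear models of fixed dimension and in univariate nonparametric regression. They recommend the method because it is accurate at moderate sample sizes. The evidence for this is a simulation study, and their theorems give no rate. Two obstacles stand in the way of a theoretical explanation.

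The first is the form of the statistic. The theory of bootstrap refinements and of bootstrap iteration starts from asymptotic expansions [see Loh (1987), Beran (1988), Hall and Martin (1988), Davidson and MacKinnon (1999)]. We know of no such expansion for the supremum of a residual process. The results on bootstrapping estimated and residual empirical processes are of first order [see Stute, González Manteiga and Presedo Quindimil (1993), Koul and Lahiri (1994), Genest and Rémillard (2008), Neumeyer and Van Keilegom (2019), Derumigny, Galanis, Schipper and van der Vaart (2025)]. Among higher order results for maxima, the closest to our topic is that of Koike (2024). He proves second order accuracy of a double wild bootstrap for the largest coordinate of a sum of independent vectors with Stein kernels. Indicators of residuals are dependent and have no Stein kernel.

The second obstacle is the number $p$ of fitted parameters, which has to grow in any nonparametric fit. Chen and Lockhart (2001) recover the classical limit for arbitrary designs if $p^3\log^2p/n\to0$, and Tan, Guo and Zhu (2022) treat weighted residual processes in growing dimension. Portnoy (1986) and Mammen (1996) showed that $\widehat F_n$ has a bias which exceeds its random fluctuations once $p^2/n\to\infty$. The classical limit is then no longer valid.

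The purpose of the present paper is to remove both obstacles for least squares residuals and smooth families with light tails. Our main result concerns designs with an intercept and polynomially small leverages. If $\theta$ is estimated from the centred efficient score, then, up to a factor $n^\epsilon$, the bootstrap test has level error at most $p/n$, and **every iteration of the bootstrap gains another factor $p/n$**. For other smooth centred estimating equations the factor is $\sqrt{p/n}$. To our knowledge, accuracy of every order is new even for a single sample with estimated location and shape.

The proof exploits the fact that the supremum depends only on the few residuals near the point where it is attained. One can therefore perturb the errors so as to shift the statistic by a prescribed amount, or to cancel the effect of a change in $\theta$. Integration by parts along these perturbations shows that the law of the statistic is smooth in its argument, and smooth in $\theta$ on the scale $p^{-1/2}$. The estimator has the much smaller error $n^{-1/2}$, and the ratio of the two scales drives the iteration. Localized integration by parts was used for the supremum of the Brownian sheet by Florit and Nualart (1995). Smooth dependence on the parameter also underlies the bootstrap chains that Koltchinskii (2022) uses for bias reduction.

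Section 2 treats the linear model and Section 3 nonparametric regression. All proofs are given in the Appendix.

## 2 Testing the error distribution in linear models with many parameters

### 2.1 The model and the estimators

Let $Y=X\beta+\varepsilon\in\mathbb R^n$ with a nonrandom matrix $X$ of rank $p=p_n$. Denote by $H$ the orthogonal projection onto its column space, by $e=(I-H)Y$ the vector of residuals, and by $\rho=\max_iH_{ii}$ the largest leverage. Note that $p/n\le\rho$.

We call a function of $(y,\theta)$ *temperate* if it is infinitely differentiable and if the function and each of its partial derivatives grow at most polynomially in $y$, locally uniformly in $\theta$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-N})$ for every $N$. All bounds, including those in the assumptions, are understood to be uniform for $\theta$ in compact sets and for designs satisfying [A 1].

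**[A 1]** The model contains an intercept, that is $H\mathbf 1=\mathbf 1$, and $\rho\le n^{-\kappa}$ for a fixed $\kappa>0$.

**[A 2]** Each $F_\theta$ has mean zero and a positive density $f_\theta$ on $\mathbb R$. With $\Phi$ the standard normal distribution function, $q_\theta=F_\theta^{-1}\circ\Phi$ and its inverse $q_\theta^{-1}$ are temperate.

Examples are the centred sinh–arcsinh family of Jones and Pewsey (2009), with unknown scale, skewness and tail weight, and the centred generalized logistic family derived from $(1+e^{-y/\sigma})^{-a}$. They contain the normal and the logistic laws. Since [A 2] implies that all moments exist, it excludes Student's distributions.

Write $\ell_\theta=\partial_\theta\log f_\theta(y)$ and $\ell_y=\partial_y\log f_\theta(y)$. The parameter is estimated from the equation

$$\sum_{i=1}^n\psi(e_i,\theta)=b_n(\theta). \tag{2.1}$$

**[A 3]** The function $\psi:\mathbb R\times\Theta\to\mathbb R^l$ is temperate, $E_\theta\psi(\varepsilon_1,\theta)=0$, and $A_\theta=E_\theta[\psi\,\ell_\theta^T]$ is nonsingular. The nonrandom function $b_n(\theta)-E_\theta\sum_i\psi(e_i,\theta)$ and each of its derivatives are $O(\sqrt p)$.

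**[A 4]** The estimator $\widehat\theta\in\Theta$ is a measurable function of $e$. For every $a>0$, w.o.p. under $P_\theta$, it solves (2.1) and satisfies $|\widehat\theta-\theta|\le a$.

The choice $b_n(\theta)=E_\theta\sum_i\psi(e_i,\theta)$ is always admissible. It is the centring of McCullagh and Tibshirani (1990), and for $\psi=y^2-\sigma^2$ it gives the usual estimator $\sum_ie_i^2/(n-p)$. If $p$ is bounded, one may take $b_n=0$. The proof of Lemma A.2 shows that a solution as in [A 4] exists, so this assumption concerns only the choice among several solutions.

We call $\psi$ the *efficient score* if

$$\psi=\ell_\theta-\frac{E_\theta[\ell_\theta\ell_y]}{E_\theta[\ell_y^2]}\,\ell_y. \tag{2.2}$$

For symmetric families this is the likelihood score $\ell_\theta$.

### 2.2 The test statistic and its first order behaviour

Let $\widehat F_n(y)=n^{-1}\sum_iI\{e_i\le y\}$ and $\bar F_\theta=E_\theta\widehat F_n$. We consider

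$$\widehat S_n=\sqrt n\,(\widehat F_n-F^\circ_{\widehat\theta}),\qquad T_n=\|\widehat S_n\|_\infty. \tag{2.3}$$

Here either $F^\circ_\theta=F_\theta$, which gives the *classical* statistic, or $F_\theta^\circ=\bar F_\theta$, which gives the *centred* statistic. Define

$$\mu_\theta=\sqrt n\,(\bar F_\theta-F_\theta^\circ),\qquad B_\theta(y)=yf_\theta(y)+\tfrac12\operatorname{Var}_\theta(\varepsilon_1)f_\theta'(y),$$

$$\chi_\theta(y)=A_\theta^{-1}\big\{\psi(y,\theta)-y\,E_\theta[\partial_y\psi(\varepsilon_1,\theta)]\big\},$$

and a process $G_n$ on $[0,1]$ by

$$G_n(F_\theta(y))=\frac1{\sqrt n}\sum_{i=1}^n\Big\{I\{\varepsilon_i\le y\}-F_\theta(y)+f_\theta(y)\varepsilon_i-\partial_\theta F_\theta(y)^T\chi_\theta(\varepsilon_i)\Big\}.$$

The process $G_n$ does not involve the design. It converges weakly to the Gaussian process $G$ in Theorem 3.1 of Neumeyer, Dette and Nagel (2004).

**Theorem 2.1** *Assume [A 1]–[A 4] and $F=F_\theta$. For every $\epsilon>0$ we have w.o.p.*

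$$\|\widehat S_n-\mu_\theta-G_n\circ F_\theta\|_\infty\le n^\epsilon\rho^{1/4}.$$

*For the classical statistic $\mu_\theta=pn^{-1/2}\{B_\theta+O(\sqrt\rho)\}$ uniformly on $\mathbb R$. For the centred statistic $\mu_\theta=0$.*

The function $B_\theta$ describes the bias studied by Portnoy (1986) and Mammen (1996). It never vanishes identically, because $\int yB_\theta(y)\,dy=\operatorname{Var}_\theta(\varepsilon_1)/2$. If $p^2/n\to\infty$, the classical statistic therefore diverges, and critical values taken from $\|G\|_\infty$ give a level tending to one.

### 2.3 The iterated parametric bootstrap

The law of $(T_n,\widehat\theta)$ does not depend on $\beta$. Let $c_1(\theta,u)$ be the $u$-quantile of $T_n$ under $P_\theta$. The parametric bootstrap test rejects if $T_n>c_1(\widehat\theta,1-\alpha)$. An iteration uses the bootstrap to estimate the actual level of the previous test and adjusts the nominal level accordingly. For $0<u<1$ put

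$$Q_k(\theta,u)=P_\theta\big(T_n\le c_k(\widehat\theta,u)\big),\qquad u_k(\theta,u)=\inf\{v\in[0,1]\mid Q_k(\theta,v)\ge u\},$$

$$c_{k+1}(\theta,u)=c_k(\theta,u_k(\theta,u)),$$

with the conventions $c_k(\theta,0)=-\infty$ and $c_k(\theta,1)=\infty$. The $k$-fold bootstrap test rejects $H_0$ if

$$T_n>c_k(\widehat\theta,1-\alpha). \tag{2.4}$$

The case $k=2$ is the usual double bootstrap. The following theorem is our main result.

**Theorem 2.2** *Assume [A 1]–[A 4] and $F=F_\theta$, and let $T_n$ be the classical or the centred statistic. For every $k\ge1$ and $\epsilon>0$,*

$$P_\theta\big(T_n>c_k(\widehat\theta,1-\alpha)\big)=\alpha+O\big(n^\epsilon(p/n)^{k/2}\big).$$

*If $\psi$ is the efficient score (2.2), then*

$$P_\theta\big(T_n>c_k(\widehat\theta,1-\alpha)\big)=\alpha+O\big(n^\epsilon(p/n)^{k}\big).$$

*The bounds are uniform over the designs satisfying [A 1], over $\beta$, and over compact sets of $(\theta,\alpha)\in\Theta\times(0,1)$.*

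With the efficient score and fixed $p$, the single and the double bootstrap have errors $O(n^{-1+\epsilon})$ and $O(n^{-2+\epsilon})$. For any design satisfying [A 1], any prescribed polynomial accuracy is reached after finitely many iterations. The next result shows that, for the centred statistic, neither the iteration nor the large number of parameters costs power to first order.

**Corollary 2.3** *Assume [A 1]–[A 4], and let $T_n$ be the centred statistic, or the classical statistic with $p=o(\sqrt n)$.*

*(a) Let $c$ be the $(1-\alpha)$-quantile of $\|G\|_\infty$. Under $P_\theta$ and under every contiguous sequence of alternatives, the test (2.4) agrees with the rule $\|G_n\|_\infty>c$ with probability tending to one. Its local power is thus that of the test in the model with an intercept only.*

*(b) Let $F\notin\mathcal F$ be continuous with mean zero and finite variance. If $\widehat\theta$ lies in a fixed compact subset of $\Theta$ with probability tending to one, then the rejection probability tends to one.*

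**Remark 2.4** (a) For a pure scale family and an equivariant estimator, $T_n$ is pivotal and the bootstrap is exact. Theorem 2.2 is needed as soon as the family has a shape parameter.

(b) As usual in this theory, the results concern the exact bootstrap distributions and do not include Monte Carlo error. We do not claim that the exponents are optimal, and we do not treat other M-estimators of $\beta$ or the Cramér–von Mises statistic.

## 3 Accuracy of the test in nonparametric regression

We now observe $Y_i=m(X_i)+\varepsilon_i$, $i=1,\dots,n$, under the following condition.

**[A 5]** The $X_i$ are independent, identically distributed and independent of the errors. Their density on $[0,1]^d$ is bounded away from zero and infinity. The function $m$ belongs to a fixed Hölder ball of smoothness $s>0$.

We divide $[0,1]^d$ into $J^d$ equal cubes and fit in each of them a polynomial of degree less than $s$ by least squares. The number $p$ of parameters is a constant multiple of $J^d$. Bootstrap observations are the fitted values plus errors drawn from $F_{\widehat\theta}$, with the design held fixed. In contrast to a kernel estimator, this fit is a projection. The bootstrap residuals therefore do not depend on the fitted function, and the test is exactly (2.4), with $H$ the matrix of the fit.

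**Theorem 3.1** *Assume [A 2]–[A 5] and $F=F_\theta$, and let $p\le n^{1-2\kappa}$ for some $\kappa>0$. If $\psi$ is the efficient score, then for both statistics and all $k\ge1$, $\epsilon>0$,*

$$P\big(T_n>c_k(\widehat\theta,1-\alpha)\big)=\alpha+O\big(n^\epsilon(p/n)^k+\sqrt n\,p^{-s/d}\big), \tag{3.1}$$

*uniformly over the Hölder ball and over compact sets of $(\theta,\alpha)$. In particular, if $s>d/2$ and $p\asymp n^{(2k+1)d/(2kd+2s)}$, the level error is*

$$O\big(n^{-k(2s-d)/(2kd+2s)+\epsilon}\big).$$

*For general $\psi$, (3.1) holds with $k/2$ as the exponent of $p/n$.*

For one covariate and two derivatives, as in Neumeyer, Dette and Nagel (2004), the exponents are $1/2$ for $k=1$, $3/4$ for $k=2$ and $1$ for $k=4$, and they tend to $3/2$. As $s\to\infty$ the exponent tends to $k$, its value in a linear model of fixed dimension.

## A Appendix: Proofs

### A.1 Auxiliary results

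Put $h=n^{-1/2}$ and $\tau=\sqrt{p/n}$. We write $X\prec a_n$, or $X=O_\prec(a_n)$, if $|X|\le n^\epsilon a_n$ w.o.p. for every $\epsilon>0$. The same notation is used for nonrandom $X$. It is always uniform in indices such as $i$ and $j$, and so it extends to maxima of polynomially many terms. If $1/a_n$ and each norm $\|X\|_r=(E|X|^r)^{1/r}$ are bounded by powers of $n$, then $X\prec a_n$ is equivalent to $\|X\|_r\prec a_n$ for all $r$. For such variables the exceptional events contribute $O(n^{-N})$ to expectations, for every $N$.

We realize the errors as $\varepsilon_i=q_\theta(\xi_i)$ with $\xi\sim\mathcal N(0,I_n)$. The variables $U_i=\Phi(\xi_i)=F_\theta(\varepsilon_i)$ then do not depend on $\theta$. Let $\alpha_n$ be their empirical process, and let $\varphi=\Phi'$. The gradient in $\xi$ is denoted by $\nabla$, and $|\cdot|$ is the Euclidean norm of all entries of an array. For a vector field $v$ put

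$$D_vX=v^T\nabla X,\qquad\nabla^*v=\sum_i(\xi_iv_i-\partial_iv_i),$$

so that $E[D_vX]=E[X\,\nabla^*v]$. We use the Gaussian Poincaré inequality [Pisier (1986)] and Meyer's inequality [Nualart (2006), Section 1.5]. They state that for $1<r<\infty$ and $j\ge0$,

$$\|X-EX\|_r\le C_r\|\nabla X\|_r,\qquad\|\nabla^j\nabla^*v\|_r\le C_{j,r}\sum_{i=0}^{j+1}\|\nabla^iv\|_r, \tag{A.1}$$

with constants independent of $n$. Derivatives may be taken in the weak sense.

Let $1\le\Lambda\le n$. A smooth function $X(\theta,\xi)$ with values in $\mathbb R$ or $\mathbb R^n$ is called *$\Lambda$-regular* if

$$\|\nabla^j\partial_\theta^aX\|_r\prec\Lambda^{4j}\quad\text{for all }j\ge0,\ r<\infty\text{ and all multi-indices }a.$$

It is called *regular* if this holds with $\Lambda=1$.

**Lemma A.1** *(a) $\Lambda$-regularity is preserved by sums, products with $\Lambda$-regular scalars, inner products and multiplication by $H$. It is also preserved by inserting finitely many scalars into a smooth function whose derivatives grow polynomially.*

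*(b) If the scalars $g_1,\dots,g_n$ and the vector $w$ are $\Lambda$-regular, so is $(g_iw_i)_i$. In particular, so is $(hg_i)_i$.*

*(c) If a scalar $X$ is regular, so is $\nabla X$. If $\nabla X$ is regular, so is $X-EX$. If $v$ is $\Lambda$-regular, so is $\Lambda^{-4}\nabla^*v$.*

*(d) Let $g$ be temperate with $Eg(\xi_1,\theta)=0$ for all $\theta$, and $\mathbf g=(g(\xi_i,\theta))_i$. Then $(H\mathbf g)_i/\sqrt{H_{ii}}$ and $H\mathbf g/\sqrt p$ are regular.*

**Proof:** Part (a) follows from the product and chain rules, since a tensor product, contracted between its factors or not, has norm at most the product of their norms. For (b) use

$$\sum_i|\nabla^jg_i|^2|\nabla^{j'}w_i|^2\le\max_i|\nabla^jg_i|^2\,|\nabla^{j'}w|^2.$$

Part (c) follows from (A.1). For (d) note that $|\nabla^j(H\mathbf g)_i|^2=\sum_{i'}H_{ii'}^2\,g^{(j)}(\xi_{i'},\theta)^2$ for $j\ge1$, that $\sum_{i'}H_{ii'}^2=H_{ii}$ and that $\sum_iH_{ii}=p$. Now use Minkowski's inequality, and (A.1) for $j=0$. The same arguments apply to the derivatives in $\theta$. □

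In particular, the $e_i$ are regular and $\max_i|e_i-\varepsilon_i|\prec\sqrt\rho$. Write

$$e_i=(1-H_{ii})\varepsilon_i-R_i,\qquad R_i=\sum_{j\ne i}H_{ij}\varepsilon_j.$$

The variable $R_i$ is centred and independent of $\varepsilon_i$, and its variance is $(H_{ii}-H_{ii}^2)\operatorname{Var}_\theta(\varepsilon_1)$. By the proof of (d), $\|\partial_\theta^aR_i\|_r=O(\sqrt{H_{ii}})$. By [A 2], all derivatives of $F_\theta(y)$ of positive order decay faster than any power of $|y|$. We expand

$$\bar F_\theta(y)=\frac1n\sum_iEF_\theta\Big(\frac{y+R_i}{1-H_{ii}}\Big)$$

to second order in $R_i$ and to first order in $H_{ii}$. This gives, for every $C$ and every partial derivative $\partial$ in $(y,\theta)$, including that of order zero,

$$\sup_y(1+|y|)^C\Big|\partial\Big(\bar F_\theta-F_\theta-\frac pnB_\theta\Big)(y)\Big|=O\Big(\frac1n\sum_iH_{ii}^{3/2}\Big)=O\Big(\frac pn\sqrt\rho\Big). \tag{A.2}$$

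**Lemma A.2** *For every $N$ there is a random vector $Z\in\mathbb R^l$ with regular components such that $\widetilde\theta=\theta+hZ$ stays in a compact subset of $\Theta$, $|\widetilde\theta-\widehat\theta|\le n^{-N}$ w.o.p., and*

$$Z=h\sum_i\chi_\theta(\varepsilon_i)+O_\prec(\tau). \tag{A.3}$$

**Proof:** Define

$$\Psi_n(\theta,\theta')=\int\psi(y,\theta')\,d\bar F_\theta(y),\qquad S(\theta,\theta')=h\sum_i\psi(e_i,\theta')-\sqrt n\,\Psi_n(\theta,\theta').$$

Each component of $S$ is centred and has gradient $\operatorname{diag}(q_\theta'(\xi_i))(I-H)(h\,\partial_y\psi(e_i,\theta'))_i$. By Lemma A.1, $S$ and its derivatives in $\theta'$ are regular. By Sobolev's inequality in $\theta'$, the defining bounds also hold for the supremum over $\theta'$ in a compact set.

Write $\Psi_n(\theta',\theta')-\Psi_n(\theta,\theta')=A_n(\theta,\theta')(\theta'-\theta)$, where $A_n$ is the derivative in the first argument averaged along the segment. By (A.2), $A_n$ has bounded derivatives and $A_n(\theta,\theta)=A_\theta+O(p/n)$. Hence $A_n^{-1}$ is bounded for $|\theta'-\theta|\le a$, if $a$ is small and $n$ is large. On this set, equation (2.1) for $\theta'=\theta+hz$ reads $z=\mathcal G(\theta,\theta+hz)$, where

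$$\mathcal G(\theta,\theta')=A_n(\theta,\theta')^{-1}\big[S(\theta,\theta')-h\{b_n(\theta')-n\Psi_n(\theta',\theta')\}\big].$$

The second term in the bracket is $O(\tau)$ together with its derivatives. Thus $\mathcal G$ satisfies the same bounds as $S$.

Let $\iota$ be a smooth compactly supported map of $\mathbb R^l$ into the ball of radius $a$ which is the identity near zero. Put $Z_0=0$ and $Z_{j+1}=h^{-1}\iota(h\mathcal G(\theta,\theta+hZ_j))$. By the chain rule every $Z_j$ is regular. W.o.p. the cutoff is inactive, and the iterated map is a contraction with constant $O_\prec(h)$. It has a unique fixed point, which is $\sqrt n(\widehat\theta-\theta)$ by [A 4]. We take $Z=Z_j$ with $j$ fixed and large.

We have $Z=A_\theta^{-1}S(\theta,\theta)+O_\prec(\tau)$. Since $H\mathbf 1=\mathbf 1$, each component of the centred variable $S(\theta,\theta)-h\sum_iA_\theta\chi_\theta(\varepsilon_i)$ has the gradient

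$$h(I-H)\big(\partial_y\psi(e_i,\theta)-\partial_y\psi(\varepsilon_i,\theta)\big)_i-hH\big(\partial_y\psi(\varepsilon_i,\theta)-E_\theta\partial_y\psi\big)_i$$

with respect to $\varepsilon$. Its norm is $O_\prec(\tau)$ by Lemma A.1(d). Now (A.3) follows from (A.1). □

### A.2 Proof of Theorem 2.1

The assertion on $\mu_\theta$ is contained in (A.2). Fix $y$ with $|y|\le(\log n)^C$, and put

$$\zeta=q_\theta^{-1}(y),\qquad\zeta_i=q_\theta^{-1}\Big(\frac{y+R_i}{1-H_{ii}}\Big).$$

Then $\{e_i\le y\}=\{\xi_i\le\zeta_i\}$, the variable $\zeta_i$ does not depend on $\xi_i$, and $\zeta_i-\zeta\prec\sqrt\rho$. With

$$d_i=I\{\xi_i\le\zeta_i\}-\Phi(\zeta_i)-I\{\xi_i\le\zeta\}+\Phi(\zeta)$$

we have

$$\sqrt n(\widehat F_n-\bar F_\theta)(y)=\alpha_n(F_\theta(y))+h\sum_id_i+h\sum_i\{\Phi(\zeta_i)-E\Phi(\zeta_i)\}. \tag{A.4}$$

The solution $g(x,z)=\{\Phi(x\wedge z)-\Phi(x)\Phi(z)\}/\varphi(x)$ of Stein's equation satisfies

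$$\partial_xg-xg=I\{x\le z\}-\Phi(z),\qquad|\partial_zg|\le1.$$

Hence $\sum_id_i=-\nabla^*v$ for $v_i=g(\xi_i,\zeta_i)-g(\xi_i,\zeta)$. Here $|v|^2\prec n\rho$, and $\partial_jv_i\prec|H_{ij}|$ for $j\ne i$. Moreover $\partial_iv_i=\xi_iv_i+d_i$. The two indicators in $d_i$ differ only if $|\xi_i-\zeta|\le\max_j|\zeta_j-\zeta|$, so a binomial bound gives $\sum_id_i^2\prec n\sqrt\rho$. It follows that $|\nabla v|^2\prec p+n\sqrt\rho$, and Meyer's inequality yields $h\sum_id_i\prec\rho^{1/4}$.

Next put $a_i=f_\theta((y+R_i)/(1-H_{ii}))/(1-H_{ii})$, so that $a_i=f_\theta(y)+O_\prec(\sqrt\rho)$. The difference between the last sum in (A.4) and $f_\theta(y)h\sum_i\varepsilon_i$ is centred. Its gradient with respect to $\varepsilon$ is

$$hH(a_i-f_\theta(y))_i-h(H_{ii}a_i)_i.$$

By (A.1) this difference is $O_\prec(\sqrt\rho)$. Therefore

$$\sqrt n(\widehat F_n-\bar F_\theta)(y)=\alpha_n(F_\theta(y))+f_\theta(y)\,h\sum_i\varepsilon_i+O_\prec(\rho^{1/4}).$$

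A grid of mesh $1/n$ and the monotonicity of distribution functions make this uniform for $|y|\le(\log n)^C$. If $C$ is large, all errors and residuals lie in this range w.o.p., and outside it all terms are $O_\prec(h)$. Finally, (A.2) and Lemma A.2 give, uniformly in $y$,

$$\sqrt n(F^\circ_{\widehat\theta}-F^\circ_\theta)=(\partial_\theta F_\theta)^Th\sum_i\chi_\theta(\varepsilon_i)+O_\prec(\tau).$$

Subtracting the last two displays proves the theorem. □

We record for later use that

$$G_n(u)=\alpha_n(u)+b(u)^TL_n,\qquad L_n=h\sum_i(\varepsilon_i,\chi_\theta(\varepsilon_i)^T)^T. \tag{A.5}$$

The function $b$ vanishes at $0$ and $1$, and $b'$ is bounded by a polynomial in $\Phi^{-1}$. In particular $b$ is Hölder continuous of order $1/2$. Truncation at $|\xi_i|\le\log n$ and Bernstein's inequality show that w.o.p. $|L_n|\le\log n$ and, for any given $\delta\ge n^{-1/2}$,

$$\sup_{|u-u'|\le\delta}|G_n(u)-G_n(u')|\le C\sqrt\delta\,\log n. \tag{A.6}$$

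### A.3 Smoothness of the null distribution

Fix $\theta_0$ and introduce a local parameter by $\theta=\theta_0+\eta/\sqrt p$. Here $\eta$ ranges over a small fixed cube $\mathcal Q$ centred at zero. By (A.2), $\|\mu_\theta-\mu_{\theta_0}\|_\infty=O(\tau)$. For an arbitrary large constant $C_0$ put

$$\mathcal T=\big\{t\ge1/C_0\ \big|\ |t-\|\mu_{\theta_0}\|_\infty|\le C_0\big\}.$$

Let $\widetilde T$ be the statistic (2.3) with $\widetilde\theta$ from Lemma A.2 in place of $\widehat\theta$. With $V_i=F^\circ_{\widetilde\theta}(e_i)$ we have

$$\widetilde T=\max_i\max\big\{hi-V_{(i)}/h,\ V_{(i)}/h-h(i-1)\big\}. \tag{A.7}$$

The following proposition is the central step. Its conclusion does not involve the size of the derivatives of $\Gamma$.

**Proposition A.3** *Let $W$ and $\Delta/\tau$ be regular scalars, and let $(\eta_*,t_*)\in\mathcal Q\times\mathcal T$. Let $\Gamma(\eta,t)$ be a smooth function, each derivative of which is bounded by some power of $n$. Assume that $\Gamma=0$ for $|\eta-\eta_*|>1/n$, that $\partial_t\Gamma=0$ for $|t-t_*|>1/n$, and that $\int\sup_t|\Gamma|\,d\eta\le1$. Then, for every partial derivative $\partial$ in $(\eta,t)$,*

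$$\int E\big[(\partial\Gamma)(\eta,\widetilde T-\Delta)\,W\big]\,d\eta\prec1.$$

**Proof:** Let $\Lambda=n^\epsilon$ with $0<\epsilon<\kappa/20$, and put $\delta=\Lambda^{-3}$ and $\delta_0=(\log n)^{-4}$. In this proof $G_n$ and $\mu=\mu_\theta\circ F_\theta^{-1}$ are evaluated at $\eta_*$. Moving $\eta$ by $1/n$ would change them by $O_\prec(h)$, so Theorem 2.1 remains valid with this convention.

*Step 1: Marking the possible positions of the maximum.* Consider the points $x_j=j\delta\in[\delta_0,1-\delta_0]$ and the intervals $I_j=[x_j-2\delta,x_j+2\delta]$. Let $\omega_j\ge0$ be translates of a smooth bump function scaled to $[x_j-\delta,x_j+\delta]$, with $\sum_j\omega_j\le1$ and equality on $[2\delta_0,1-2\delta_0]$. Let $\nu:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define

$$y_j=\frac{\int\omega_jG_n}{\int\omega_j},\qquad\mu_j^\pm=\sup_{I_j}(\pm\mu),\qquad\nu_j^\pm=\nu\big(\Lambda(\mu_j^\pm\pm y_j-t_*)\big),$$

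$$\Omega_i^\pm=\sum_j\omega_j(U_i)\nu_j^\pm,\qquad\Omega=\operatorname{diag}(\Omega_i^++\Omega_i^-).$$

The variable $y_j$ has the form $h\sum_ig_j(\xi_i)$, where the $r$th derivative of $g_j$ is bounded by $\delta^{-r}$ times a polynomial. Hence the $\nu_j^\pm$ are $\Lambda$-regular. The $\omega_j$ have bounded overlap, so the $\Omega_i^\pm$ are $\Lambda$-regular as well.

By the definition of $\mathcal T$ we have $t_*\ge c(1+\|\mu\|_\infty)$. The function $B_\theta\circ F_\theta^{-1}$ is continuous on $[0,1]$, vanishes at the endpoints and is not identically zero. By Theorem 2.1, the oscillation of $\mu$ on intervals of length $o(1)$ is therefore $o(t_*)$. This has two consequences. First, $\mu_j^++\mu_j^-=o(t_*)$, so that $\nu_j^+\nu_j^-=0$ and $0\le\Omega\le I$. Second, by (A.6), $|\mu+G_n|<t_*/2$ outside $[3\delta_0,1-3\delta_0]$ w.o.p.

Suppose now that $|\widetilde T-\Delta-t_*|\le1/n$ and that the supremum is attained at $e_{i^*}$ with positive sign. Since $\Delta\prec\tau$, Theorem 2.1 shows that w.o.p. $\mu+G_n\le t_*+o(1/\Lambda)$ everywhere, with equality up to $o(1/\Lambda)$ at $u^*=F_\theta(e_{i^*})$. Also $u^*-U_{i^*}=o(\delta)$. Hence $\sum_j\omega_j(U_{i^*})=1$, and $u^*\in I_j$ whenever $\omega_j(U_{i^*})>0$. By (A.6), $G_n-y_j=o(1/\Lambda)$ on $I_j$, so $\nu_j^+=1$ for all these $j$. The negative sign is treated in the same way, using left limits. We have shown that w.o.p. on this event

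$$\Omega^\pm_{i^*}=1,\qquad\Omega^\mp_{i^*}=0, \tag{A.8}$$

where $\pm$ is the sign at the maximum.

*Step 2: Few observations are marked.* For nonrandom numbers $z_j$, let $E_j$ be the event that $|\alpha_n(x_j)-z_j|\le3/\Lambda$ and at least $n\delta_0/2$ of the $U_i$ exceed $x_j$. Condition on the process up to $x_j$. On $E_j$, the number of observations in $(x_j,x_{j+r}]$ is then binomial with variance at least $nr\delta\delta_0^2/2$. The atoms of a binomial law are bounded by a constant over its standard deviation, and $E_{j+r}$ admits $O(\sqrt n/\Lambda)$ values. The conditional probability of $E_{j+r}$ is thus $O_\prec(\Lambda^{-1}(r\delta)^{-1/2})$. The same bound holds from the starting point $0$.

The sum of these bounds over $r\le1/\delta$ is $O_\prec(1/(\Lambda\delta))$. Expanding powers of $\sum_jI\{E_j\}$ and conditioning successively, we obtain $\sum_jI\{E_j\}\prec1/(\Lambda\delta)$.

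Now round $L_n$ in (A.5) to a grid of mesh $1/n$ in $[-n,n]^{l+1}$. For each grid point and each sign, $\nu_j^\pm\ne0$ implies w.o.p. an event $E_j$ with nonrandom $z_j$. A union bound over the polynomially many grid points gives

$$\delta\cdot\#\{j\mid\nu_j^++\nu_j^-\ne0\}\prec1/\Lambda.$$

We next use the matrix Chernoff inequality [Tropp (2012), Theorem 1.1]. Consider a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\rho$, whose expectation has norm $\lambda$. The inequality states that the sum has norm greater than $2\lambda$ with probability at most $n\exp(-\lambda/(3\rho))$. We apply it to $\sum_iI\{U_i\in I_j\}H_{\cdot i}H_{\cdot i}^T$, whose expectation is $4\delta H$. W.o.p. all these matrices have norm at most $8\delta$, and each $I_j$ contains at most $8n\delta$ observations. Summing over the marked intervals yields

$$\|\Omega H\|_{\rm op}^2\prec1/\Lambda,\qquad\#\{i\mid\Omega_{ii}\ne0\}\prec n/\Lambda. \tag{A.9}$$

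*Step 3: Moving the marked observations.* By (A.2) and Taylor's formula with integral remainder,

$$V_i-U_i=\frac pn\,g_{i1}+(H\varepsilon)_i\,g_{i2}+hZ^Tg_{i3}$$

with regular $g_{i1},g_{i2},g_{i3}$. Thus $(V-U)/\sqrt p$ is a regular vector. Since $U$ does not depend on $\theta$,

$$\partial_{\eta_r}V=\partial_{\theta_r}(V-U)/\sqrt p\quad\text{is regular},\qquad r=1,\dots,l. \tag{A.10}$$

Choose a smooth function $\pi$ with $\pi(x)=1/\varphi(x)$ for $\Phi(x)\in[\delta_0/2,1-\delta_0/2]$, such that $\pi$ and each of its derivatives are bounded by a power of $\log n$. Put $\Pi=\operatorname{diag}(\pi(\xi_i))$, $f_i=(F_{\widetilde\theta}^\circ)'(e_i)$ and $q_i=q_\theta'(\xi_i)$. The Jacobian of $V-U$, multiplied by $\Pi$, is

$$K=\Big\{\operatorname{diag}\big((f_i-f_\theta(\varepsilon_i))q_i\big)-\operatorname{diag}(f_i)H\operatorname{diag}(q_i)+\sum_{r=1}^l\big(h\,\partial_{\theta_r}F^\circ_{\widetilde\theta}(e_i)\big)_i(\nabla Z_r)^T\Big\}\Pi.$$

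By Lemma A.1, $K$ maps $\Lambda$-regular vectors to $\Lambda$-regular vectors. Its first term has operator norm $O_\prec(\sqrt\rho)$. Applying (A.9) to the other two terms gives $\|\Omega K\|_{\rm op}\le\Lambda^{-1/3}$ w.o.p.

For a $\Lambda$-regular vector $a$ and a fixed integer $J$ define

$$w=\sum_{j=0}^J(-\Omega K)^j\Omega a,\qquad v[a]=\Pi w.$$

The field $v[a]$ is $\Lambda$-regular for every fixed $J$. Since $\pi(\xi_i)\varphi(\xi_i)=1$ whenever $w_i\ne0$, we have $D_{v[a]}V=w+Kw$. Moreover $w+\Omega Kw=\Omega a-(-\Omega K)^{J+1}\Omega a$. Given any $N'$, we can therefore choose $J$ so that w.o.p.

$$D_{v[a]}V_i=a_i+O(n^{-N'})\quad\text{whenever }\Omega_{ii}=1. \tag{A.11}$$

*Step 4: Integration by parts.* The rows of $I-H$ are distinct because $\rho\to0$, so the residuals are almost surely distinct. Near almost every $(\eta,\xi)$, (A.7) is then a maximum of finitely many smooth functions. Wherever $\widetilde T$ is differentiable, its derivative equals that of any active one among them, that is, the derivative of $\mp V_{i^*}/h$.

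Let $a^0=-h(\Omega_i^+-\Omega_i^-)_i$ and $a^r=-\partial_{\eta_r}V$. These vectors are $\Lambda$-regular by Lemma A.1(b) and (A.10). By (A.8) and (A.11), w.o.p. on $\{|\widetilde T-\Delta-t_*|\le1/n\}$,

$$D_{v[a^0]}\widetilde T\approx1,\qquad(\partial_{\eta_r}+D_{v[a^r]})\widetilde T\approx0.$$

Here $\approx$ means equality up to $O(n^{1-N'})$. Let $\lambda$ be a smooth compactly supported function with $\lambda(x)=1/(1-x)$ near zero. Define the $\Lambda$-regular fields

$$v^0=\lambda(D_{v[a^0]}\Delta)\,v[a^0],\qquad v^r=v[a^r]+\big\{(\partial_{\eta_r}+D_{v[a^r]})\Delta\big\}v^0.$$

Since $D_{v[a^0]}\Delta\prec\tau$, we have on the same event

$$D_{v^0}(\widetilde T-\Delta)\approx1,\qquad(\partial_{\eta_r}+D_{v^r})(\widetilde T-\Delta)\approx0.$$

Write $\langle\Gamma,W\rangle=\int E[\Gamma(\eta,\widetilde T-\Delta)W]\,d\eta$. Apply these two operators to $\Gamma(\eta,\widetilde T-\Delta)$. The derivatives of $\widetilde T-\Delta$ appear only multiplied by $\partial_t\Gamma$, which vanishes unless $|\widetilde T-\Delta-t_*|\le1/n$. Integration by parts in $\xi$ and $\eta$ therefore gives, if $N'$ is large enough,

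$$\langle\partial_t\Gamma,W\rangle=\langle\Gamma,\nabla^*(Wv^0)\rangle+O(1),$$

$$\langle\partial_{\eta_r}\Gamma,W\rangle=\langle\Gamma,\nabla^*(Wv^r)-\partial_{\eta_r}W\rangle+O(1).$$

These identities also hold with any derivative of $\Gamma$ in place of $\Gamma$, and with any weight that is a power of $\Lambda$ times a $\Lambda$-regular scalar. By Lemma A.1(c), each application multiplies the size of the weight by at most $\Lambda^4$. If $\partial$ has order $j$, we obtain $\langle\partial\Gamma,W\rangle\prec\Lambda^{4j}$. The left side does not depend on $\epsilon$, which can be taken arbitrarily small. □

### A.4 Proof of Theorem 2.2

Fix a large $N$, put $\varsigma=n^{-N}$, and apply Lemma A.2 with $5N$. Then $|\widetilde T-T_n|\le n^{-4N}$ w.o.p. Let $\Gamma_1$ be a smooth probability density supported in the unit ball of $\mathbb R^l$. Let $\Gamma_2$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Define $\Gamma(\eta,t)=\varsigma^{-l}\Gamma_1(\eta/\varsigma)\Gamma_2(t/\varsigma)$ and, for multi-indices $a$,

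$$M_a(\eta,t)=\int E\big[\Gamma(\eta'-\eta,\widetilde T-t)\,Z^a\big]\,d\eta',$$

where $\widetilde T$ and $Z$ are evaluated at $\eta'$. By Proposition A.3, $M_a$ and all its derivatives are $O_\prec(1)$ on $\mathcal Q\times\mathcal T$.

The Fisher information is finite and continuous, so the total variation distance between $P_\theta$ and $P_{\theta'}$ is $O(\sqrt n|\theta-\theta'|)$. Bounding the indicator between two translates of $\Gamma_2(\cdot/\varsigma)$ and using $\partial_tM_0\prec1$, we find

$$P_\theta(T_n\le t)=M_0(\eta,t)+O(n\varsigma). \tag{A.12}$$

*Step 1: A lower bound for the density.* By the theorem of Komlós, Major and Tusnády (1975), $\alpha_n$ can be coupled with a Brownian bridge at uniform distance $O_\prec(h)$. The vector $L_n$ in (A.5) is an integral with respect to $d\alpha_n$. Making its integrand constant on $[0,1/n]$ and on $[1-1/n,1]$ changes this integral and its Gaussian analogue by $O_\prec(h)$. The modified integrand has total variation $O_\prec(1)$. Hence $\|G_n-G\|_\infty\prec h$, and by Theorem 2.1

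$$T_n=\|\mu_\theta+G\circ F_\theta\|_\infty+O_\prec(\rho^{1/4}). \tag{A.13}$$

Let $\mathcal K$ be the distribution function of the norm on the right, and fix a small $a_0>0$. This norm differs from $\|\mu_\theta\|_\infty$ by at most $\|G\|_\infty$. It also dominates the absolute value of a normal variable with variance bounded away from zero, because $G$ is a finite rank perturbation of a Brownian bridge. If $C_0$ is large, all quantiles of $\mathcal K$ with levels in $[a_0/4,1-a_0/4]$ therefore lie in $\mathcal T$, away from its endpoints.

Gaussian measures are log-concave [Borell (1974)], and the norm is a convex function of $G$. Thus $\log\mathcal K$ is concave. Between the levels $1-a_0/2$ and $1-a_0/4$ it increases by a fixed amount over a distance of at most $2C_0$. To the left of this range its slope is therefore bounded below. So $\mathcal K$ increases at rate at least $c>0$ while its values lie in $[a_0/2,1-a_0/2]$.

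By (A.12) and (A.13), $M_0(\eta,t+\rho^{1/8})-M_0(\eta,t)\ge c\rho^{1/8}/2$ whenever $M_0(\eta,t)\in[a_0,1-a_0]$. Since $\partial_t^2M_0\prec1$, we conclude that

$$\partial_tM_0\ge c/4\quad\text{on }\{a_0\le M_0\le1-a_0\}. \tag{A.14}$$

*Step 2: The efficient score.* If $\psi$ is given by (2.2), then $E_\theta\partial_y\psi=-E_\theta[\psi\ell_y]=0$. Hence $\chi_\theta$ is a linear combination of $\ell_\theta$ and $\ell_y$, with coefficients smooth in $\theta$. For bounded measurable $g$ we have

$$E_\theta\Big[g(T_n)\,h\sum_i\ell_\theta(\varepsilon_i)\Big]=\tau\,\partial_\eta E_\theta g(T_n),\qquad E_\theta\Big[g(T_n)\sum_i\ell_y(\varepsilon_i)\Big]=0.$$

The first identity is obtained by differentiating the likelihood. The second holds because $T_n$ does not change when a constant is added to all errors.

Take $g=\Gamma_2((\cdot-t)/\varsigma)$ and integrate against the kernel in $\eta'$. Interchanging $T_n$ and $\widetilde T$ costs $O(\varsigma)$, also after one differentiation of the kernel. Together with (A.3) this gives, for $|a|=1$,

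$$M_a=O(\tau|\partial_\eta M_0|)+O_\prec(\tau)\prec\tau.$$

The interpolation inequality $\|M\|_{C^j}\le C\|M\|_{C^0}^{1-j/r}\|M\|_{C^r}^{j/r}$, with $r$ arbitrarily large, extends this bound to all derivatives of $M_a$.

Put $\gamma=\tau^2$ for the efficient score and $\gamma=\tau$ otherwise. In both cases

$$\tau^{|a|}M_a\text{ and all its derivatives are }O_\prec(\gamma),\qquad|a|\ge1. \tag{A.15}$$

*Step 3: Estimated critical values.* We say that a sequence of functions belongs to $\mathcal S(r_n)$ if, for every $N$, it lies within $O(n^{-N})$ of a sequence of smooth functions which are $O_\prec(r_n)$ together with all their derivatives. Below, derivatives refer to these approximations.

Let $c(\eta)$ take values in $\mathcal T$, away from its endpoints, with $c-\|\mu_{\theta_0}\|_\infty\in\mathcal S(1)$. Put $\widehat\eta=\sqrt p(\widehat\theta-\theta_0)$. Choose $J$ with $\tau^J\le\varsigma$, and let $\Delta$ be the Taylor polynomial of degree $J$ of $c(\eta+\tau Z)-c(\eta)$ in $\tau Z$. Then $\Delta/\tau$ is regular. Under a parameter $\eta'$ with $|\eta'-\eta|\le\varsigma$ we have

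$$T_n-c(\widehat\eta)=\widetilde T-\Delta-c(\eta)+O_\prec(\varsigma).$$

The argument for (A.12), applied to $\widetilde T-\Delta$, gives

$$P_\theta(T_n\le c(\widehat\eta))=\int E\,\Gamma\big(\eta'-\eta,\widetilde T-\Delta-c(\eta)\big)\,d\eta'+O(n\varsigma).$$

We expand $\Gamma$ in powers of $\Delta$. The remainder is a weighted average over $0\le x\le1$ of

$$\int E\big[\partial_t^J\Gamma\big(\eta'-\eta,\widetilde T-x\Delta-c(\eta)\big)\Delta^J\big]\,d\eta'.$$

By Proposition A.3 with $W=(\Delta/\tau)^J$, it is $O_\prec(\tau^J)$. Therefore

$$P_\theta(T_n\le c(\widehat\eta))=M_0(\eta,c(\eta))+\sum_{1\le j\le|a|\le J}\tau^{|a|}\,\partial_t^jM_a(\eta,c(\eta))\,\mathcal P_{j,a}[c](\eta)+O(n\varsigma). \tag{A.16}$$

Here the $\mathcal P_{j,a}[c]$ are fixed polynomials in the derivatives of $c$ of positive order.

*Step 4: Induction on $k$.* We regard $c_k$, $Q_k$ and $u_k$ as functions of $(\eta,u)$, with $u$ in an arbitrary compact subinterval of $(0,1)$. Since $\widehat\eta-\eta\prec\tau$, it suffices to shrink the cube $\mathcal Q$ slightly at each step. We claim that

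$$c_k-\|\mu_{\theta_0}\|_\infty\in\mathcal S(1),\qquad c_k-c_1\prec\gamma,\qquad Q_k-u\in\mathcal S(\gamma^k). \tag{A.17}$$

By (A.12), (A.14) and monotonicity, $c_1(\eta,u)$ lies within $O(n\varsigma)$ of the solution $t$ of $M_0(\eta,t)=u$. Since $N$ is arbitrary, the implicit function theorem gives the first assertion for $k=1$. The third then follows from (A.15) and (A.16).

Assume (A.17) for some $k$. The function $Q_k$ is nondecreasing in $u$, and $\gamma$ is polynomially small. Inversion therefore gives

$$u_k-u\in\mathcal S(\gamma^k),\qquad Q_k(\eta,u_k(\eta,u))=u+O(n^{-N})\quad\text{for all }N.$$

This proves the first two assertions for $k+1$. For fixed $(\eta,u)$ we now apply (A.16) to the two functions

$$c^{(1)}(\eta')=c_k(\eta',u_k(\eta',u)),\qquad c^{(2)}(\eta')=c_k(\eta',u_k(\eta,u)).$$

The left side of (A.16) equals $Q_{k+1}(\eta,u)$ for $c^{(1)}$, and $u+O(n^{-N})$ for $c^{(2)}$. The two functions agree at $\eta'=\eta$, so the terms $M_0$ cancel. With $c=c_{k+1}(\eta,u)$ we obtain

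$$Q_{k+1}(\eta,u)-u=\sum_{j,a}\tau^{|a|}\partial_t^jM_a(\eta,c)\,\big\{\mathcal P_{j,a}[c^{(1)}]-\mathcal P_{j,a}[c^{(2)}]\big\}(\eta)+O(n\varsigma).$$

By the chain rule, every term in the braces contains a derivative of $u_k$ of positive order in $\eta$. As a function of $(\eta,u)$, the expression in braces is thus $O_\prec(\gamma^k)$ together with all its derivatives. By (A.15), $Q_{k+1}-u\in\mathcal S(\gamma^{k+1})$, which completes the induction.

The theorem is the last assertion of (A.17) at $\eta=0$ and $u=1-\alpha$. All estimates were uniform for $\theta_0$ in compact sets. □

### A.5 Proof of Corollary 2.3

Under the assumptions $\|\mu_\theta\|_\infty\to0$. The distribution function of $\|G\|_\infty$ is log-concave, takes values in $(0,1)$ on $(0,\infty)$ and tends to one. It is therefore continuous and strictly increasing there. The law of $G$ depends continuously on $\theta$, and hence so do the quantiles of $\|G\|_\infty$. By (A.13) and (A.17), $c_k(\theta,1-\alpha)$ converges to the $(1-\alpha)$-quantile, locally uniformly in $\theta$. Together with Theorem 2.1 this proves (a) under $P_\theta$, and hence under contiguous alternatives.

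In the situation of (b), $E|H\varepsilon|^2=O(p)=o(n)$, so $\|\widehat F_n-F\|_\infty\to0$ in probability. On a compact set of parameters, $\|F-F^\circ_\theta\|_\infty$ is eventually bounded away from zero and the critical values are bounded. Thus $T_n$ is of order $\sqrt n$, and the test rejects with probability tending to one. □

### A.6 Proof of Theorem 3.1

Use in each cube the monomials rescaled to that cube. By [A 5] and Bernstein's inequality, w.o.p. the eigenvalues of all the resulting Gram matrices are of order $n/p$. On this event $\rho=O(p/n)$, so [A 1] holds for large $n$. We condition on such a design.

Let $\mathbf m=(m(X_i))_i$. Taylor's formula in each cube gives $|(I-H)\mathbf m|\le C\sqrt n\,p^{-s/d}$. Moreover,

$$\int\Big(\sqrt{f_\theta(y-x)}-\sqrt{f_\theta(y)}\Big)^2dy\le\frac{x^2}4\,E_\theta\ell_y^2,$$

and the squared Hellinger distance is subadditive over products. The laws of $\mathbf m+\varepsilon$ and $H\mathbf m+\varepsilon$ therefore differ by $O(\sqrt n\,p^{-s/d})$ in total variation. The second law is that of a linear model, to which Theorem 2.2 applies uniformly in the design. This proves (3.1) and its version for general $\psi$.

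The stated choice of $p$ balances the two terms in (3.1). It is of the form $n^{a}$ with $a<1$ precisely when $s>d/2$. □
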